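\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Proba}[1]{\mathrm{Pr}\left(#1\right)}
\newcommand{\e}{\mathrm{e}}

\title{An Asymptotic Equivalence between the Count-Min Sketch\\ with Conservative Updates and Space-Saving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
The error of the Count-Min Sketch with Conservative Updates (CMS-CU) has been analysed for special request processes, and mostly through one-sided bounds. We characterize it for every stream and every item, in the limit of many rows. With ideal hash functions, a sketch with $d$ rows of $w$ counters behaves as the deterministic Space-Saving algorithm with $K\approx w\ln d$ slots. With probability tending to one as $d$ grows, the error of an item lies between its errors under Space-Saving with $(1+o(1))K$ and $(1-o(1))K$ slots, up to a vanishing fraction of the smallest slot value. The convergence is uniform in the width, the number of items, and the length and order of the stream. For i.i.d.\ requests with arbitrary popularities, we obtain a water-filling formula for the error floor and a sharp width threshold for heavy-hitter detection.

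\section{Introduction}

Traffic monitors \cite{EV} and caches \cite{TinyLFU} need to know how often each item occurs in a stream, but cannot afford one counter per item. Two families of algorithms address this need. Counter-based summaries, such as Misra--Gries \cite{MG} and Space-Saving \cite{SS}, are deterministic and store the identifiers of a few items. Sketches, such as Count-Min \cite{CM}, are randomized and store no identifiers. The two summaries just named are known to be isomorphic \cite{Merge}. Sketches are usually treated as a separate subject.

When there are no deletions, Count-Min is commonly run with conservative updates \cite{EV,CoMa}: a request increments only the smallest counters of its item. The resulting algorithm, CMS-CU, is nonlinear, and its output depends on the order of the requests. In experiments its error has a simple shape, which Bianchi, Duffy, Leith and Shneer \cite{BDLS} call a waterfall. Popular items are counted almost exactly, and all other items receive about the same estimate, the \emph{error floor}.

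The existing theory explains parts of this picture. Reference \cite{BDLS} computes the floor by a fluid approximation, assuming that every request selects fresh random counters. Ben Mazziane and Marfoq \cite{BM} give computable upper and lower bounds in this model, which corresponds to a stream of distinct items, and conjecture that it is the worst case. Einziger and Friedman \cite{EF} represent the sketch as a stack of Bloom filters and derive recursive bounds. Fusy and Kucherov \cite{FK1} study equally popular items. They prove that the relative error vanishes below the peelability threshold of the hash hypergraph and, for two hash functions, that it does not vanish above it. Their study of other distributions is experimental \cite{FK2}. Our starting point is the work of Ben Mazziane, Alouf and Neglia \cite{BAN1,BAN2}, who bound the error of each item under i.i.d.\ requests with arbitrary popularities. Their bounds improve on those of Count-Min for the most popular items, and \cite{BAN1} leaves open the tail of the distribution and its relation to the error floor. To our knowledge, no earlier work determines the error of each item, with its leading constant, for general popularities or general streams.

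In this paper we show that, as the number $d$ of rows grows,
\begin{center}
\emph{CMS-CU of width $w$ makes the same errors as Space-Saving with about $w\ln d$ slots.}
\end{center}
Theorem~\ref{th:main} is the precise statement. It bounds the error from both sides, item by item and at all times, on an arbitrary stream. Questions about the random sketch thereby become questions about a simple deterministic algorithm. Under i.i.d.\ requests with popularities $(p_j)$, for instance, the estimated frequency of item $i$ is close to $\max(p_i,\theta)$, where $\theta$ is the largest solution of $\sum_j\min(p_j,\theta)=\theta\,w\ln d$. The result is asymptotic in $d$ and, unlike \cite{BAN1}, assumes ideal hash functions. We show that neither restriction can simply be dropped.

The value $w\ln d$ can be guessed from the representation in \cite{EF}. The counters of value at least $\ell$ form a Bloom filter, which accepts almost no new item until it holds about $w\ln d$ random items, and almost every item afterwards. However, the items that enter this filter are not random. They are selected by the false positives of all the lower filters, which use the same hash functions, and the number of filters is unbounded. Most of our work goes into showing that the effects of this selection do not accumulate.

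Section~\ref{s:background} defines the two algorithms and states our assumptions. Section~\ref{s:analysis} proves the equivalence. Section~\ref{s:irm} applies it to i.i.d.\ requests and to heavy hitters.

\section{Background, Notation and Assumptions}
\label{s:background}

\subsection{Data Stream Model}
A stream is a sequence of requests $Z(1),\dots,Z(t)$ for items in $I=\{1,\dots,N\}$. We identify a request with its time $s$. We write $n_i(s)$ for the number of requests for $i$ up to time $s$, and $[L]$ for $\{1,\dots,L\}$.

\subsection{Count-Min Sketch with Conservative Updates (CMS-CU)}
The sketch has $d$ rows of $w$ counters, all initially zero. Item $j$ is hashed to a set $h(j)$ of $d$ counters, one in each row. For a set $A$ of items, $h(A)\triangleq\bigcup_{j\in A}h(j)$. Let $c_v(s)$ be the value of counter $v$ at time $s$. Request $s$ \emph{writes} a value $z(s)$ as follows:
\begin{equation}
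\label{e:cu}
z(s)\triangleq 1+\min_{v\in h(Z(s))}c_v(s-1),\qquad
c_v(s)=\max\big(c_v(s-1),z(s)\big)\quad\forall v\in h(Z(s)).
\end{equation}
The other counters do not change. The estimate of item $i$ is $\hat n_i(s)\triangleq\min_{v\in h(i)}c_v(s)$, and its error is $e_i(s)\triangleq\hat n_i(s)-n_i(s)$. A request for $i$ increases $\hat n_i$ by exactly one, so $e_i$ is nondecreasing.

As in \cite{FK1}, we also consider runs in which some counters start at $+\infty$, and we use that \eqref{e:cu} is monotone in the counter values. The following facts are immediate from \eqref{e:cu}. A finite counter grows by at most one per request, and it reaches the value $\lambda$ at a request that writes $\lambda$. A request that writes a finite $\lambda$ raises at least one counter from $\lambda-1$ to $\lambda$. Each request for an item writes at least one more than the previous request for that item.

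\subsection{Space-Saving}
Space-Saving \cite{SS} has $k$ slots, initially empty and of value zero. If the requested item holds a slot, that slot is incremented. Otherwise the item takes over a slot of minimum value, which is then incremented. The \emph{floor} $f_k(s)$ is the minimum slot value at time $s$. The estimate of an item is the value of its slot if it holds one, and $f_k(s)$ otherwise. We denote by $e_i^{(k)}(s)$ the estimate of $i$ minus $n_i(s)$. The slot values sum to $s$, so $f_k(s)\le s/k$.

\subsection{Our Assumptions}
The stream is arbitrary but does not depend on the hash functions. As in \cite{FK1,BM}, hashing is ideal: the counters of all items in all rows are chosen independently and uniformly. Define
\begin{equation}
\kappa\triangleq\frac{-1}{\ln(1-1/w)},\qquad K\triangleq\kappa\ln d .
\end{equation}
For $w\ge2$ we have $w-1\le\kappa\le w$ and $w/\kappa\le\ln4$. For every set $U$ of counters,
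\begin{equation}
\label{e:hit}
\Proba{h(j)\cap U=\emptyset}\le \e^{-|U|/\kappa},\qquad
\Proba{h(j)\cap U\ne\emptyset}\le |U|/w .
\end{equation}
For a fixed set $A$ of items, the number of counters outside $h(A)$ has mean $\mu=wd\,\e^{-|A|/\kappa}$. It is a sum of negatively associated indicators, so it is smaller than $\mu/2$ with probability at most $\e^{-\mu/8}$ \cite{DR}. These facts, and hence our bounds, also hold when the $h(j)$ are independent uniform $d$-subsets of a single array of $wd$ counters.

Throughout, $d_0$ is a sufficiently large absolute constant, and
\begin{equation}
\label{e:param}
w\ge2,\quad d\ge d_0,\quad (\ln d)^{-1/4}\le\epsilon\le\tfrac12,\quad
k_-\triangleq\lfloor(1-\epsilon)K\rfloor,\quad k_+\triangleq\lceil(1+\epsilon)K\rceil+1 .
\end{equation}
In particular $d^{\epsilon}\ge\exp((\ln d)^{3/4})$, which grows faster than every power of $\ln d$. Constants in $O(\cdot)$ are absolute.

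\section{Theoretical Analysis of CMS-CU}
\label{s:analysis}

We fix a stream and an item $i$, which need not occur in it. We first use Space-Saving to sort the requests into levels that do not depend on the hash functions. We then bound the error of CMS-CU from below and from above.

\subsection{Space-Saving: Levels of the Requests}

Fix $k$ and write $f=f_k$. The \emph{level} $y(s)$ of request $s$ is the new value of the slot that it increments. For $0\le\ell\le f(t)$, let $\tau_\ell$ be the first time at which $f$ equals $\ell$. For $\ell>f(t)$, let $\tau_\ell\triangleq t$. Let $S_\ell$ be the set of items other than $i$ that have a request of level $\ell$.

\begin{lemma}[Structure of the levels]
\label{lem:levels}
For every $\ell\ge1$:
\begin{enumerate}
\item[(a)] The levels of the requests for one item are strictly increasing. There are at most $k$ requests of level $\ell$, and exactly $k$ if $\ell\le f(t)$. They all occur by time $\tau_\ell$.
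\item[(b)] If $s\le\tau_\ell$ and $y(s)\ge\ell$, then $Z(s)$ has a request of level $\ell$.
\item[(c)] If $y(s)=\ell$ and $Z(s)$ has no request of level $\ell-1$, then $s>\tau_{\ell-1}$.
\end{enumerate}
Moreover,
\begin{equation}
\label{e:ss-error}
e_i^{(k)}(s)=\max_{0\le s'\le s}\big(f(s')-n_i(s')\big).
\end{equation}
\end{lemma}

\begin{proof}
An item loses its slot only when the value of that slot equals the floor. Its estimate is therefore always the maximum of the floor and the level of its latest request (zero if there is none). Thus
\begin{equation}
\label{e:level}
y(s)=1+\max\big(f(s-1),\text{ level of the previous request for }Z(s)\big).
\end{equation}
Each slot passes from $\ell-1$ to $\ell$ at most once, and all slots have done so exactly when $f\ge\ell$. With \eqref{e:level}, this gives (a) and (c). For (b), let $s'\le s$ be the first request for $Z(s)$ of level at least $\ell$. As $f(s'-1)<\ell$, \eqref{e:level} gives $y(s')=\ell$.

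A request for $i$ leaves the error of $i$ unchanged and its estimate at least $f(s)$. Any other request replaces the estimate by its maximum with $f(s)$. Equation \eqref{e:ss-error} follows by induction on $s$.
\end{proof}

\subsection{CMS-CU: Lower Bound on the Estimation Error}

In this section $k=k_+$, and
\[
u\triangleq\lceil wd^{-\epsilon/4}\rceil\le w,\qquad g\triangleq16/\epsilon^2,\qquad\eta\triangleq\epsilon/4 .
\]
Item $j$ \emph{hits} a set $U$ of counters if $h(j)\cap U\neq\emptyset$. The next lemma says that the items of one level cover almost all counters, even after some of these items are removed adversarially.

\begin{lemma}[Robust covering]
\label{lem:cover}
Let $S$ be a fixed set of at least $(1+\epsilon)K$ items. With probability at least $1-d^{-\epsilon/4}$, every set of $u$ counters is hit by more than $gu$ items of $S$.
\end{lemma}

\begin{proof}
Fix a set $U$ of $u$ counters, let $\xi$ be the number of items of $S$ that hit it, and let $x=\epsilon/24$. Since $u/\kappa\le\ln4$, we have $\e^{u/\kappa}-1\le3u/\kappa$. By \eqref{e:hit},
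\[
\E{x^{\xi}}\le\Big(\e^{-u/\kappa}\big(1+x(\e^{u/\kappa}-1)\big)\Big)^{|S|}
\le\exp\Big(-\frac{|S|u}{\kappa}(1-3x)\Big)\le d^{-(1+3\epsilon/4)u}.
\]
Markov's inequality gives $\Proba{\xi\le gu}\le x^{-gu}d^{-(1+3\epsilon/4)u}$. There are at most $(\e wd/u)^u\le(\e\,d^{1+\epsilon/4})^u$ sets $U$, so the failure probability is at most $\big(\e\,(24/\epsilon)^g\,d^{-\epsilon/2}\big)^u$. This is at most $d^{-\epsilon/4}$, because $g\ln(24/\epsilon)=O(\sqrt{\ln d}\,\ln\ln d)$ while $\epsilon\ln d\ge(\ln d)^{3/4}$.
\end{proof}

\begin{proposition}[Lower bound on $e_i$]
\label{prop:lower}
With probability at least $1-4d^{-\epsilon/4}/\epsilon$,
\[
e_i(s)\ge e_i^{(k_+)}(s)-\epsilon f_{k_+}(t)\qquad\forall s\le t .
\]
\end{proposition}

\begin{proof}
Let $L=f(t)$. If $L=0$ the right-hand side is zero, so assume $L\ge1$. Run the sketch while ignoring the requests for $i$. In this proof, requests and written values refer to this run, which is independent of $h(i)$. Let $F(s)$ be its $u$-th smallest counter value and $G(s)$ its smallest value on $h(i)$. Both are nondecreasing, and $\hat n_i(s)\ge G(s)$ by monotonicity.

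\emph{Late requests.} Call request $s$ \emph{late} if $z(s)\le\min(F(s-1),L)$. When a late request writes $\lambda$, fewer than $u$ counters are below $\lambda$, and the request reduces their number. Hence there are at most $uL$ late requests.

\emph{Requests that fall behind.} We measure the lag of the sketch by
\[
\Delta_0\triangleq0,\qquad\Delta_\ell\triangleq\max\big(\Delta_{\ell-1}+\eta,\ \ell-F(\tau_\ell)\big),\quad\ell\in[L].
\]
Since $F$ is nondecreasing, $\eta\le\Delta_\ell-\Delta_{\ell-1}\le1$. A request $s$ of level $\ell\le L$ is \emph{behind} if $z(s)<\ell-\Delta_{\ell-1}-\eta$.

Split the requests of level at most $L$ for each item into maximal sequences with consecutive levels. Consider one such sequence, with levels $a+1,a+2,\dots$. It starts after $\tau_a$, by Lemma~\ref{lem:levels}(c). Put $b=\min(F(\tau_a),L)$, so that $b\ge a-\Delta_a$. The requests of the sequence that write at most $b$ are late and form an initial segment, say of length $q$. For $x>q$, the $x$-th request has level $\ell=a+x$ and writes at least
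\[
b+x-q\ \ge\ \ell-\Delta_a-q\ \ge\ \ell-\Delta_{\ell-1}-\eta+(\eta x-q).
\]
Thus only the first $q/\eta$ requests of the sequence can be behind. Summing over the sequences, at most $uL/\eta$ requests are behind. Consequently, at most $L/(\eta g)=\epsilon L/4$ levels contain more than $gu$ of them.

\emph{Growth of the lag.} For $\ell\in[L]$ we have $|S_\ell|\ge k-1\ge(1+\epsilon)K$. Let $X_1$ be the number of $\ell\in[L]$ for which $S_\ell$ violates the conclusion of Lemma~\ref{lem:cover}. Suppose that $S_\ell$ satisfies it and that at most $gu$ requests of level $\ell$ are behind. Then the set of the $u$ smallest counters at time $\tau_\ell$ is hit by an item whose request of level $\ell$ is not behind. This request occurs by time $\tau_\ell$, so $F(\tau_\ell)\ge\ell-\Delta_{\ell-1}-\eta$, that is, $\Delta_\ell=\Delta_{\ell-1}+\eta$. Therefore
\[
\Delta_L\le\eta L+\epsilon L/4+X_1=\epsilon L/2+X_1 .
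\]

\emph{Back to item $i$.} Let $X_2$ be the number of $\ell\in[L]$ with $G(\tau_\ell)<F(\tau_\ell)$. Given $s$, take the largest $\ell\in\{0,\dots,f(s)\}$ with $G(\tau_\ell)\ge F(\tau_\ell)$. Then $\ell\ge f(s)-X_2$ and
\begin{equation}
\label{e:G}
G(s)\ge F(\tau_\ell)\ge\ell-\Delta_L\ge f(s)-\epsilon L/2-X_1-X_2 .
\end{equation}
At most $u-1$ counters are below $F(\tau_\ell)$ at time $\tau_\ell$, and they are independent of $h(i)$. By \eqref{e:hit} and Lemma~\ref{lem:cover}, $\E{X_1+X_2}\le2Ld^{-\epsilon/4}$. So $X_1+X_2\le\epsilon L/2$ with the stated probability. On this event, \eqref{e:G} gives, for all $s'\le s\le t$,
\[
e_i(s)\ge e_i(s')\ge f(s')-n_i(s')-\epsilon L .
\]
We conclude by maximizing over $s'$ and using \eqref{e:ss-error}.
\end{proof}

\subsection{CMS-CU: Upper Bound on the Estimation Error}

In this section $k=k_-\le w\ln d$, and
\[
L\triangleq2f(t)+1,\qquad\Lambda\triangleq d^4,\qquad\rho\triangleq wd^{-\epsilon/2}.
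\]
The difficulty is that a request of low level may write a very large value. Any earlier item may then take part in filling a given Bloom filter, and there are too many such items for a union bound. We attach to each level $\ell$ a deterministic set $W_\ell$ of candidates, small enough for a union bound, and show that the other items rarely interfere.

\begin{lemma}[Few false positives]
\label{lem:sparse}
Let $W$ be a fixed set of at most $\Lambda^2(k+2w)$ items. With probability at least $1-1/\Lambda$, the following holds. For every $A\subseteq W$ with $|A|\le k+2w$ and every set $X$ of at most $w$ counters, at most $\rho$ items $j\in W\setminus A$ satisfy $h(j)\subseteq h(A)\cup X$.
\end{lemma}

\begin{proof}
The number of pairs $(A,X)$ is at most $(\e\Lambda^2)^{k+2w}(\e d)^w=\exp(O(w\ln^2d))$. Fix one. The mean number of counters outside $h(A)$ is at least $wd\,\e^{-(k+2w)/\kappa}\ge wd^\epsilon/16$. Except with probability $\exp(-wd^\epsilon/128)$, at least $wd^\epsilon/32-w\ge wd^\epsilon/64$ counters therefore lie outside $h(A)\cup X$.

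Condition on such hash values for $A$. By \eqref{e:hit}, the items of $W\setminus A$ satisfy $h(j)\subseteq h(A)\cup X$ independently, each with probability at most $\exp(-d^\epsilon/64)$. Let $r=\lfloor\rho\rfloor+1$, and note that $|W|/r\le d^{10}$. The probability that at least $r$ of them do so is at most
\[
\big(\e\,d^{10}\exp(-d^\epsilon/64)\big)^{r}\le\exp(-wd^{\epsilon/2}/128).
\]
The total failure probability is at most $2\exp\big(O(w\ln^2d)-wd^{\epsilon/2}/128\big)\le1/\Lambda$.
\end{proof}

We now define the candidates. To each request of level at most $L$ for an item $j\ne i$ we assign a \emph{block} of $\Lambda$ consecutive levels. The block of request $s$ starts at $y(s)$, or just after the block of the previous request for $j$, whichever is higher. Let $W_\ell$ be the set of items that have a block containing $\ell$. The blocks of one item are disjoint, and induction on its requests shows that
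\begin{equation}
\label{e:block}
Z(s)\in W_\ell\quad\text{for all $\ell$ from $y(s)$ to the end of the block of $s$.}
\end{equation}
In particular, $S_\ell\subseteq W_\ell$ for $\ell\in[L]$.

\begin{lemma}[Number of candidates]
\label{lem:window}
We have $\sum_\ell|W_\ell|\le\Lambda kL$ and $\sum_\ell|W_\ell|^2\le6\Lambda^2k^2L$.
\end{lemma}

\begin{proof}
There are at most $kL$ blocks, which gives the first bound. For each item, split the union of its blocks into maximal intervals of levels, and let $\mathcal J$ be the family of all these intervals, with multiplicity. By \eqref{e:block}, an interval $J$ consists of the blocks of $|J|/\Lambda$ requests whose levels lie in $J$. The intervals $J'$ that meet $J$ and have $|J'|\le|J|$ all lie in one range of $3|J|$ levels. This range contains the levels of at most $3k|J|$ requests, so these intervals have total length at most $3\Lambda k|J|$. Hence
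\[
\sum_\ell|W_\ell|^2=\sum_{J,J'\in\mathcal J}|J\cap J'|\le2\sum_{J\in\mathcal J}3\Lambda k|J|\le6\Lambda^2k^2L.\qedhere
\]
\end{proof}

Next we hide $i$ among other items. Let $D$ consist of $i$ and $w-1$ fictitious items, which are never requested and are hashed independently. In the \emph{pinned run}, the counters of $h(D)$ start at $+\infty$ and the requests for $i$ are ignored. These requests only change counters in $h(i)$, so by monotonicity the pinned run dominates the real one at all times. From now on, $z(s)$ is the value written in the pinned run, and ``request'' excludes the requests for $i$ unless we say otherwise.

Call $\ell\in[L]$ \emph{regular} if $|W_\ell|\le\Lambda^2k$ and $W_\ell\cup D$ satisfies the conclusion of Lemma~\ref{lem:sparse}. Let $R$ be the number of irregular levels in $[L]$. The sets $W_\ell$ are deterministic, so Lemmas~\ref{lem:sparse} and~\ref{lem:window} give
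\begin{equation}
\label{e:irregular}
\E{R}\le\frac{2L}{\Lambda},\qquad
\E{\sum_{\ell\text{ irregular}}|W_\ell|}\le\frac{6\Lambda^2k^2L}{\Lambda^2k}+\frac{\Lambda kL}{\Lambda}=7kL .
\end{equation}

We match the levels with counter values $0=\lambda_0<\lambda_1<\dots<\lambda_L$. Let $A(\lambda,\ell)$ be the set of items that write $\lambda$ by time $\tau_\ell$. If $\ell$ is irregular, set $\lambda_\ell=\lambda_{\ell-1}+1$. If $\ell$ is regular, let $\lambda_\ell$ be the smallest integer $\lambda>\lambda_{\ell-1}$ such that
\begin{equation}
\label{e:match}
|A(\lambda,\ell)\setminus W_\ell|\le w/d\qquad\text{and}\qquad|A(\lambda,\ell)\setminus S_\ell|\le w .
\end{equation}
It exists because $A(\lambda,\ell)$ is empty for large $\lambda$. Define
\[
A_\ell\triangleq A(\lambda_\ell,\ell),\qquad
C_\ell\triangleq\{j\in W_\ell:\ j\text{ writes a value at least }\lambda_\ell\text{ by time }\tau_\ell\}.
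\]
A request $s$ of level at most $L$ is \emph{overdue} if its block ends at some level $b<L$ and $z(s)>\lambda_b$. Let $\Omega$ be the number of overdue requests. For $\ell\in[L]$,
\begin{equation}
\label{e:overdue}
s\le\tau_\ell,\quad Z(s)\notin W_\ell,\quad z(s)>\lambda_{\ell-1}\qquad\Longrightarrow\qquad s\text{ is overdue}.
\end{equation}
Indeed, $Z(s)\notin S_\ell$ forces $y(s)<\ell$ by Lemma~\ref{lem:levels}(b), and then the block of $s$ ends before $\ell$ by \eqref{e:block}.

\begin{lemma}[Few overdue requests and few skipped values]
\label{lem:skip}
We have
\[
\E{\Omega}\le\frac{10\,wL\ln d}{\Lambda},\qquad\E{\lambda_L-L}\le\big(d^{-\epsilon/2}+d^{-2}\big)L .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be regular. A counter of value at least $\lambda_\ell$ at time $\tau_\ell$ either belongs to $h(D)$ or has been raised to $\lambda_\ell$ by an item of $A_\ell$. Hence $h(C_\ell)\subseteq h(D\cup A_\ell)$. By \eqref{e:match}, we may use the conclusion of Lemma~\ref{lem:sparse} with $A=D\cup(A_\ell\cap W_\ell)$ and $X=h(A_\ell\setminus W_\ell)$. It yields
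\begin{equation}
\label{e:C}
|C_\ell\setminus A_\ell|\le\rho,\qquad|C_\ell|\le k+w+\rho\le k+2w\qquad(\ell\text{ regular}).
\end{equation}

\emph{Overdue requests.} If $s$ is overdue and $\ell$ lies in its block, then $s\le\tau_{y(s)}\le\tau_\ell$ and $z(s)>\lambda_\ell$, so $Z(s)\in C_\ell$. The blocks of one item are disjoint, and therefore
\[
\Lambda\Omega\le\sum_{\ell\in[L]}|C_\ell|\le(k+2w)L+\sum_{\ell\text{ irregular}}|W_\ell| .
\]
By \eqref{e:irregular}, $\E{\Omega}\le(8k+2w)L/\Lambda$, which proves the first claim.

\emph{The backlog of an item.} Fix $j\neq i$. Let $q_\ell$ be the number of requests for $j$ that have level at most $\ell$ and write more than $\lambda_\ell$. Let $x_\ell(j)$ be the number of values in $(\lambda_{\ell-1},\lambda_\ell]$ that $j$ writes by time $\tau_\ell$.

If $j\notin S_\ell$, all its requests up to time $\tau_\ell$ have level less than $\ell$, by Lemma~\ref{lem:levels}(b). Thus $q_\ell\le q_{\ell-1}-x_\ell(j)$.

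If $j\in S_\ell$, let $s$ be its request of level $\ell$. Then $q_\ell\le q_{\ell-1}+1$. Equality requires that $z(s)>\lambda_\ell$ and that no earlier request for $j$ writes $\lambda_\ell$. Later requests for $j$ write at least $z(s)$, so equality implies $j\in C_\ell\setminus A_\ell$.

Since $q_0=0$ and $q_L\ge0$, the total decrease of $q_\ell$ is at most its total increase. Summing over $j$ and using \eqref{e:C},
\begin{equation}
\label{e:backlog}
\sum_{\ell\in[L]}\ \sum_{j\notin S_\ell\cup\{i\}}x_\ell(j)\le\sum_{\ell\in[L]}|S_\ell\cap(C_\ell\setminus A_\ell)|\le\rho L+kR .
\end{equation}

\emph{Skipped values.} There are $\lambda_L-L$ integers $\lambda$ with $\lambda_{\ell-1}<\lambda<\lambda_\ell$ for some $\ell$, and each violates a condition in \eqref{e:match}. If $\lambda$ violates the first, it is written by more than $w/d$ overdue requests, by \eqref{e:overdue}. If it violates the second, it contributes more than $w$ to the left-hand side of \eqref{e:backlog}. Hence
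\[
\lambda_L-L\le\frac{d\,\Omega+\rho L+kR}{w}.
\]
The expectation of the right-hand side is at most $\big(d^{-\epsilon/2}+(10d+2)\ln d/\Lambda\big)L$, which proves the second claim.
\end{proof}

\paragraph*{Comments on Lemma~\ref{lem:skip}}
A request becomes overdue only after its item has belonged to $C_\ell$ for $\Lambda$ levels, and $C_\ell$ is small. Increasing $\Lambda$ thus reduces the bound on $\Omega$ proportionally, while the exponent of the union bound in Lemma~\ref{lem:sparse} grows only as $\ln\Lambda$. This is why neither $N$ nor $t$ restricts the choice of $d$.

\begin{proposition}[Upper bound on $e_i$]
\label{prop:upper}
With probability at least $1-9d^{-\epsilon/2}/\epsilon$,
\[
e_i(s)\le e_i^{(k_-)}(s)+\epsilon f_{k_-}(t)\qquad\forall s\le t .
\]
\end{proposition}

\begin{proof}
Permuting the sets $h(j)$, $j\in D$, preserves their joint law. It also leaves unchanged the pinned run, the regular levels, the sets $C_\ell$ and the overdue requests. We use this symmetry twice.

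First, call $\ell\in[L]$ \emph{bad} if it is irregular or if $h(i)\subseteq h(C_\ell)$, and let $B$ be the number of bad levels. For regular $\ell$, \eqref{e:C} lets us take $A=C_\ell$ and $X=\emptyset$ in Lemma~\ref{lem:sparse}. So at most $\rho$ of the $w$ items $j\in D$ satisfy $h(j)\subseteq h(C_\ell)$. By symmetry,
\begin{equation}
\label{e:B}
\E{B}\le\big(d^{-\epsilon/2}+2/\Lambda\big)L .
\end{equation}

Second, let $Q(s)$ be the number of overdue requests up to time $s$ whose item hits $h(i)$. Let $\nu(s)$ be the number of items of $D$ that hit $h(Z(s))$. Given $h(Z(s))$, this variable is binomial with mean at most $d$, so $\E{\nu(s)^2}\le2d^2$. We apply symmetry, and then the Cauchy--Schwarz inequality over the at most $kL$ requests of level at most $L$:
\begin{equation}
\label{e:Q}
\E{Q(t)}=\frac1w\,\E{\sum_{s\text{ overdue}}\nu(s)}\le\frac1w\sqrt{\E{\Omega}\cdot2d^2kL}\le\frac{5L\ln d}{d}.
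\end{equation}

Let $\Gamma\triangleq(\lambda_L-L)+B+Q(t)$. Lemma~\ref{lem:skip}, \eqref{e:B} and \eqref{e:Q} give $\E{\Gamma}\le3Ld^{-\epsilon/2}$. As $\Gamma$ is an integer, $\Gamma>\epsilon f(t)$ implies $\Gamma\ge\max(1,\epsilon f(t))\ge\epsilon L/3$. By Markov's inequality, $\Gamma\le\epsilon f(t)$ with the stated probability. We assume this from now on.

For $v\in h(i)$, let $T_v(s)$ be the largest $z(s')$ over the requests $s'\le s$ that are not overdue and have $v\in h(Z(s'))$, or zero if there is none. Let $T(s)\triangleq\min_{v\in h(i)}T_v(s)$.

Suppose that $\ell$ is not bad, and pick $v\in h(i)\setminus h(C_\ell)$. If $s\le\tau_\ell$, $v\in h(Z(s))$ and $z(s)\ge\lambda_\ell$, then $Z(s)\notin W_\ell$, so $s$ is overdue by \eqref{e:overdue}. Hence
\[
T(\tau_\ell)\le\lambda_\ell-1\le\ell-1+(\lambda_L-L).
\]
For any $s\le t$, the levels $f(s)+1,\dots,f(s)+1+B$ lie in $[L]$, because $B\le f(t)$. One of them, say $\ell$, is not bad, and $s\le\tau_\ell$. Therefore
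\begin{equation}
\label{e:T}
T(s)\le f(s)+B+(\lambda_L-L).
\end{equation}

Finally we return to the real sketch, which also receives the requests for $i$. Put
\[
\tilde n(s)\triangleq n_i(s)+\max_{0\le s'\le s}\big(T(s')-n_i(s')\big).
\]
We claim that the real counters satisfy
\begin{equation}
\label{e:real}
c_v(s)\le\max\big(\tilde n(s),T_v(s)\big)+Q(s)\qquad\forall v\in h(i).
\end{equation}
Since $T(s)\le\tilde n(s)$, minimizing \eqref{e:real} over $v$ gives $\hat n_i(s)\le\tilde n(s)+Q(s)$. The right-hand side of \eqref{e:real} is nondecreasing in $s$, so for the induction we need only consider the requests that can change $c_v$. A request for $i$ writes $\hat n_i(s-1)+1\le\tilde n(s)+Q(s)$. A request for another item that is not overdue writes at most $z(s)\le T_v(s)$, because the pinned run dominates. An overdue request increases $c_v$ by at most one and $Q$ by one. This proves \eqref{e:real}.

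By \eqref{e:T} and \eqref{e:ss-error}, we obtain $e_i(s)\le\tilde n(s)-n_i(s)+Q(t)\le e_i^{(k)}(s)+\Gamma$, as required.
\end{proof}

\subsection{Equivalence of CMS-CU and Space-Saving}

The two propositions together give our main result.

\begin{theorem}[Error of CMS-CU on an arbitrary stream]
\label{th:main}
There is an absolute constant $d_0$ with the following property. Let $w\ge2$, $d\ge d_0$ and $(\ln d)^{-1/4}\le\epsilon\le1/2$, and set
\[
K=\frac{\ln d}{-\ln(1-1/w)},\qquad k_-=\lfloor(1-\epsilon)K\rfloor,\qquad k_+=\lceil(1+\epsilon)K\rceil+1 .
\]
For every stream, of any length $t$, and every item $i$, with probability at least $1-d^{-\epsilon/5}$ over the ideal hash functions,
\begin{equation}
\label{e:main}
e_i^{(k_+)}(s)-\epsilon f_{k_+}(t)\ \le\ e_i(s)\ \le\ e_i^{(k_-)}(s)+\epsilon f_{k_-}(t)\qquad\forall s\le t .
\end{equation}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:lower} and~\ref{prop:upper}, the failure probability is at most $13d^{-\epsilon/4}/\epsilon$. This is at most $d^{-\epsilon/5}$, because $d^{\epsilon/20}\ge13(\ln d)^{1/4}$ for $d\ge d_0$.
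\end{proof}

With $\epsilon=(\ln d)^{-1/4}$, both $k_-$ and $k_+$ are $(1+o(1))K$, the additive terms are vanishing fractions of the floors, and the failure probability tends to zero. An update of integer weight $x$ acts as $x$ consecutive requests, so weighted streams are covered as well.

The theorem accounts for the order of the requests. Consider a stream with $n$ requests for $i$ and $\lfloor nK\rfloor$ requests for other, distinct items, and let $n$ and $d$ grow. If the requests for $i$ come first, \eqref{e:main} gives $e_i(t)=o(n)$ with high probability. If they come last, it gives $e_i(t)=(1+o(1))n$.

Guarantees for Space-Saving also carry over to the sketch. By \eqref{e:ss-error}, $e_i^{(k)}(t)\le f_k(t)\le t/k$, so on every stream $e_i(t)\le(1+o(1))t/K$ with high probability. On a stream of distinct items $f_k(t)=\lfloor t/k\rfloor$, so an absent item attains this bound when $t/K\to\infty$. This agrees to first order with the worst-case conjecture of \cite{BM}, though it does not settle its exact form.

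\paragraph*{Comments on the assumptions}
The failure probability cannot vanish for fixed $d$, however large $w$ is. Request $w$ distinct items once each. Then $f_{k_-}(t)=0$, but an absent item has a positive error with probability $(1-(1-1/w)^w)^d\ge(1-1/\e)^d$.

Pairwise independence is not sufficient either. Let $w$ be prime, let the items be the points of $\mathbb F_w^2$, and hash each row by an independent uniform affine map $\mathbb F_w^2\to\mathbb F_w$. Request each of the $w$ points of one line $n$ times. With probability at least $1-d/w$ these points cover all counters, so every absent item has error at least $n$. Again $f_{k_-}(t)=0$.

\section{Consequences for Independent Requests}
\label{s:irm}

We now adopt the request model of \cite{BAN1}. The requests are i.i.d., with $\Proba{Z(s)=j}=p_j$ and $p_1\ge\dots\ge p_N$. We set $p_j=0$ for $j>N$. Probabilities now include the randomness of the stream, and \eqref{e:param} remains in force.

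\subsection{The Error Floor}

Define
\begin{equation}
\label{e:theta}
\theta_k\triangleq\min_{a=0,\dots,k-1}\frac{\sum_{j>a}p_j}{k-a},\qquad
M(\phi)\triangleq\sum_{j}\min\Big(1,\frac{p_j}{\phi}\Big)\quad(\phi>0).
\end{equation}
Since $\phi M(\phi)=\min_{a\ge0}\big(a\phi+\sum_{j>a}p_j\big)$, we have
\begin{equation}
\label{e:dual}
\theta_k\ge\phi\iff M(\phi)\ge k .
\end{equation}
Thus $\theta_k$ is the largest solution of the water-filling equation $\sum_j\min(p_j,\theta)=k\theta$. We write $\theta_\pm$ for $\theta_{k_\pm}$ and $x^+$ for $\max(x,0)$.

\begin{corollary}[Error of each item]
\label{cor:floor}
For every popularity distribution, every item $i$ and every $\gamma>0$, with probability at least $1-d^{-\epsilon/5}-o(1)$ as $t\to\infty$,
\[
(\theta_+-p_i)^+-\epsilon\theta_+-\gamma\ \le\ \frac{e_i(t)}{t}\ \le\ (\theta_--p_i)^++\epsilon\theta_-+\gamma .
\]
\end{corollary}

\begin{proof}
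It suffices to show that $f_k(t)/t\to\theta_k$ almost surely. Indeed, \eqref{e:ss-error} and the law of large numbers then give $e_i^{(k)}(t)/t\to(\theta_k-p_i)^+$, and Theorem~\ref{th:main} applies conditionally on the stream.

The upper bound is the tail bound for Space-Saving \cite{BICS}. By Lemma~\ref{lem:levels}(a), each level $\ell\le f_k(t)$ has at least $k-a$ requests for items outside $[a]$. So $(k-a)f_k(t)\le\sum_{j>a}n_j(t)$, and $f_k(t)\le\theta_kt+o(t)$.

By \eqref{e:ss-error}, the Space-Saving estimate of each item $j$ is then at most $\max(p_j,\theta_k)t+o(t)$. Set aside one slot of minimum value. The other $k-1$ slots are empty or hold distinct items, so their values sum to at most
\[
t\max_{a=0,\dots,k-1}\Big(\sum_{j\le a}p_j+(k-1-a)\theta_k\Big)+o(t)\le(1-\theta_k)t+o(t),
\]
by \eqref{e:theta}. All slot values sum to $t$, and hence $f_k(t)\ge\theta_kt-o(t)$.
\end{proof}

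Corollary~\ref{cor:floor} describes the waterfall observed in \cite{BDLS,FK2} and gives its height. Consider for example a Zipf distribution, $p_j\propto j^{-\alpha}$ with $\alpha$ fixed, and let $d\to\infty$ with $\epsilon\to0$ and $N/K\to\infty$. Comparing the sums in \eqref{e:theta} with integrals, we find that both $\theta_-$ and $\theta_+$ are asymptotic to
\[
\frac1K\quad(\alpha<1),\qquad
\frac{\ln(N/K)}{K\ln N}\quad(\alpha=1),\qquad
\frac1{\zeta(\alpha)}\Big(\frac{\alpha}{(\alpha-1)K}\Big)^{\alpha}\quad(\alpha>1).
\]

\subsection{Heavy-Hitters Use Case: Threshold on the Width}

The sketch reports item $i$ as a $\phi$-heavy hitter when $\hat n_i(t)\ge\phi t$. It never misses an item with $n_i(t)\ge\phi t$, so the question is how wide it must be to reject the unpopular items.

\begin{corollary}[False positives]
\label{cor:hh}
For every item $i$, each of the following holds with probability at least $1-d^{-\epsilon/5}-o(1)$ as $t\to\infty$.
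\begin{enumerate}
\item[(a)] If $M(\phi)<(1-3\epsilon)K$ and $p_i\le(1-\epsilon)\phi$, then $i$ is not reported.
\item[(b)] If $M(\phi)\ge(1+8\epsilon)K$, then $i$ is reported, whatever its popularity.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\phi M(\phi)$ is nondecreasing, and $(1-2\epsilon)K\le k_-\le k_+\le(1+2\epsilon)K$.

In case (a), $M(\phi/(1+\epsilon))\le(1+\epsilon)M(\phi)<k_-$. By \eqref{e:dual}, $(1+\epsilon)\theta_-<\phi$, and so $\max(p_i,\theta_-)+\epsilon\theta_-<\phi$.

In case (b), $M((1+3\epsilon)\phi)\ge M(\phi)/(1+3\epsilon)\ge k_+$. By \eqref{e:dual}, $\theta_+\ge(1+3\epsilon)\phi$, and so $\max(p_i,\theta_+)-\epsilon\theta_+>\phi$.

Both claims follow from Corollary~\ref{cor:floor} with $\gamma$ small, since $n_i(t)/t\to p_i$.
\end{proof}

For large $w$ and $d$, the probability of reporting a given unpopular item therefore drops from nearly one to nearly zero as the width crosses
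\[
w^\star=\frac1{\ln d}\sum_j\min\Big(1,\frac{p_j}{\phi}\Big).
\]

\section{Conclusion and Perspectives}

As the number of rows grows, CMS-CU reproduces the errors of Space-Saving with about $w\ln d$ slots, on every stream and without storing any identifier. In this regime, and for ideal hashing, this answers the question left open in \cite{BAN1}: a single formula describes the popular items, the tail of the distribution and the error floor.

Our proof requires a large $d_0$, and it gives no numerical guarantee for the handful of rows used in most implementations. The exact floor for a fixed small $d$ and general popularities remains to be found. Two other questions are the true rate of convergence, for which we do not expect $(\ln d)^{-1/4}$ to be optimal, and whether the equivalence holds for hash families with a short description.

\end{document}
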